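# A linear-scaling restoration method for density matrix minimization with short-range interactions and no spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract** The closed-shell density matrix minimizes an energy over the $K\times K$ orthogonal projection matrices of rank $N$. Francisco, Martínez, Martínez and Pisnitchenko proved that an eigenvalue-free inexact restoration method for this problem has stationary limit points. They identified linear scaling in the absence of a gap as the challenge. We meet it for energies that are sums of uniformly smooth finite-range terms on a graph of polynomial growth, with $N/K$ bounded away from 0 and 1. Our method is deterministic and eigenvalue-free, stores only sparse matrices, and uses $K\varepsilon^{-O(1)}$ exact arithmetic operations. It returns, to accuracy $\varepsilon$, every entry of a feasible matrix whose KKT residual has spectral norm at most $\varepsilon$. That matrix may be dense and is not itself stored. No convexity, gap, nondegeneracy or positive temperature is assumed. The exponent is large, so the result is a theoretical one.

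**Keywords** Inexact restoration · Hartree-Fock · Grassmann manifold · Linear scaling · Purification · Complexity

## 1 Introduction

Consider $N$ electron pairs described in an orthonormal basis of $K$ localized functions. In the restricted Hartree-Fock model their density matrix solves

$$\text{Minimize } f(X)\quad\text{subject to}\quad X\in\mathcal G=\{X\in\mathbb R^{K\times K}\mid X=X^T=X^2,\ \operatorname{Tr}X=N\}. \tag{1}$$

Here $f$ is a quadratic function, generally nonconvex, whose coefficients are the one- and two-electron integrals. Other models lead to (1) with other smooth functions $f$.

A feasible $Y$ is a KKT point if and only if it commutes with $\nabla f(Y)$ [1, Theorem 3.1]. We call $Y\in\mathcal G$ an *$\varepsilon$-KKT point* if, in the spectral norm,

$$\|\nabla f(Y)Y-Y\nabla f(Y)\|\le\varepsilon. \tag{2}$$

Such a point becomes exactly stationary after a linear perturbation of $f$ whose gradient has norm at most $\varepsilon$. Unlike an error per electron, (2) controls every part of a large system.

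The Inexact Restoration (IR) method of [1] alternates tangent steps with purification and needs no eigenvalues. Its global convergence theorem [1, Theorem 4.1] says that all limit points are KKT points. It bounds neither the work nor the fill-in. Section 3 of [1] asks for methods that scale linearly, keep the iterates sparse, and do not need a gap in the spectrum of $\nabla f$.

Later work on (1) and related problems gives convergence of whole sequences [2], local rates [3, 4], and worst-case bounds [5, 6]. These bounds are proportional to the initial excess energy, which is of order $K$. They guarantee (2) after $O(K\varepsilon^{-2})$ or $O(K\varepsilon^{-3/2})$ iterations on dense matrices, so the resulting cost bound is at least cubic in $K$.

Many linear-scaling schemes are in use [7], but their analysis covers other situations. The decay theory of [8] concerns a fixed Hamiltonian, with a gap or at positive temperature. The banded method of [9] treats a regularized convex problem for a fixed Hamiltonian. The self-consistent analysis of [10] is local and again needs a gap or a temperature. Divide-and-conquer schemes [11] leave errors at the interfaces, which are small on average but need not be small in the sense of (2). The closest global result we know is that of Cai and Lindsey [12]. They obtain nearly linear cost for a given relative energy error in the convex Hartree model, where the constraint $X^2=X$ is relaxed to $0\preceq X\preceq I$.

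Solving the relaxed problem, even exactly and for convex $f$, does not solve (1). The following example, modeled on the $2\times2$ example of [1], shows this for every size. Let

$$f(X)=\frac12\sum_{i,j\le2}\Big(X_{ij}-\frac{\delta_{ij}}2\Big)^2-\sum_{i=3}^{N+1}X_{ii}+\sum_{i=N+2}^{K}X_{ii}.$$

The relaxed minimizer is $\bar X=\operatorname{Diag}(\frac12,\frac12,1,\dots,1,0,\dots,0)$. Suppose that the entries of an $\varepsilon$-KKT point $Y$ are within $\varepsilon$ of those of $\bar X$. Then $\nabla f(\bar X)Y-Y\nabla f(\bar X)$ has norm at most $3\varepsilon$. Its first column has squared norm

$$\sum_{i>2}Y_{i1}^2=Y_{11}(1-Y_{11})-Y_{12}^2\ge\tfrac14-2\varepsilon^2 .$$

This is impossible for $\varepsilon\le1/7$.

We prove that, for finite-range energies satisfying Assumptions A1–A3 below, all entries of an $\varepsilon$-KKT point of (1) can be computed to accuracy $\varepsilon$ with $K\varepsilon^{-O(1)}$ operations, from any feasible starting point (Theorem 4.1). To our knowledge this is the first such bound for the nonconvex problem (1).

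The algorithm is of IR type but differs from that of [1]. Local steps decrease a merit function until a polynomial approximation of the density matrix is self-consistent. There are then two cases. If many levels are fractionally occupied, they can be mixed into a projection matrix with almost no change in any entry, so we may stop. If few are, there must be a gap among the occupation numbers. We then restore idempotency near the affected rows and take tangent steps there. These steps either reach (2) or gain more than the restoration cost, and in the latter case the process resumes. The work per iteration does not depend on $K$, and there are $O(K)$ iterations for fixed $\varepsilon$.

The plan of the paper is:

- Section 2: Assumptions and two matrix lemmas.
- Section 3: The merit function and the multiplier estimates.
- Section 4: The algorithm and the main theorem.
- Section 5: Decrease of the merit function.
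- Section 6: Construction of the feasible point.
- Section 7: Operation count and a lower bound.
- Section 8: Conclusions.

**Notation**

- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\|A\|_{\max}=\max|A_{ij}|$.
- $\langle A,B\rangle=\operatorname{Tr}(A^TB)$ and $[A,B]=AB-BA$. We often use that $\|[A,P]\|\le\|A\|$ when $0\preceq P\preceq I$.
- Gradients are taken in the space of symmetric matrices, and $F=\nabla f$.
- A *projector* is a symmetric idempotent matrix.
- $\mathcal B$ is the set of symmetric matrices $x$ with $\|x\|_{\max}\le3$.

## 2 Matricial problem with short-range interactions

The indices $1,\dots,K$ are the vertices of a given connected graph. Let $B(i,r)$ be the closed ball of radius $r$ around $i$. A matrix has *bandwidth* $r$ if its entries vanish whenever $\operatorname{dist}(i,j)>r$. We assume that, for some $L\ge2$ and $d\ge1$:

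**A1.** $|B(i,r)|\le Lr^d$ for all $i$ and all $r\ge1$.

**A2.** $f=\sum_{i=1}^Kf_i$, where $f_i$ depends only on the entries with both indices in $B(i,1)$. On $\mathcal B$, the gradient $\nabla f_i$ is bounded by $L$ and $L$-Lipschitz in the Frobenius norm, and it can be evaluated with $L$ operations.

**A3.** $K/L\le N\le K-K/L$.

Interactions of any fixed range are covered by passing to a power of the graph. Thus A2 includes Hartree-Fock energies with bounded integrals of finite range.

Fix $\varepsilon\in(0,1/2]$. A quantity is *moderate* if it is at most $(L/\varepsilon)^c$, where $c$ depends only on $d$.

Let $M=L^3$, and let $\pi_0$ delete the entries with $\operatorname{dist}(i,j)>2$. Each ball $B(i,1)$ has at most $L$ elements, and each index lies in at most $L$ such balls. Hence, for $x,y\in\mathcal B$,

$$\|F(x)\|\le M,\quad \|F(x)-F(y)\|\le M\|x-y\|_{\max},\quad \|F(x)-F(y)\|_F\le M\|\pi_0(x-y)\|_F, \tag{3}$$

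$$f(y)\le f(x)+\langle F(x),y-x\rangle+\tfrac M2\|\pi_0(y-x)\|_F^2,\qquad |f(x)-f(y)|\le3MK. \tag{4}$$

Tangent steps will use the Cayley transform, as in [13]. For skew-symmetric $A$, define the orthogonal matrix

$$U(A)=\big(I+\tfrac t2A\big)^{-1}\big(I-\tfrac t2A\big),\qquad t=\frac1{32M}.$$

**Lemma 2.1** *Let $\Phi,Z$ be symmetric, with $\|\Phi\|\le2M$ and $\|Z\|\le2$. Let $A$ agree with $[\Phi,Z]$ on a set $J\times J$ and vanish elsewhere. Then $W=U(A)ZU(A)^T-Z$ satisfies*

$$\langle\Phi,W\rangle+\tfrac M2\|W\|_F^2\le-\|A\|_F^2/(64M).$$

*Proof* Write $U=U(A)$. We have $\|U-I\|_F\le t\|A\|_F$ and $\|U-I+tA\|_*\le t^2\|A\|_F^2/2$. It follows that $\|W\|_F\le4t\|A\|_F$ and $\|W+t[A,Z]\|_*\le4t^2\|A\|_F^2$. Moreover, $\langle\Phi,[A,Z]\rangle=\langle A,[\Phi,Z]\rangle=\|A\|_F^2$. So the left-hand side is at most $(-t+16Mt^2)\|A\|_F^2$. □

The next lemma shows that fractional occupations on a large subspace can be removed with a small change in every entry. It is used only in the analysis.

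We need the following concentration inequality [14, Theorem 5.17]. Let $\chi$ be a function on a product of groups $SO(n_j)$, with all $n_j\ge\bar n$, which is $\kappa$-Lipschitz for the $\ell^2$-sum of the Frobenius distances. Under Haar measure,

$$\mathbb P(|\chi-\mathbb E\chi|\ge u)\le2\exp\big(-(\bar n-2)u^2/(24\kappa^2)\big). \tag{5}$$

**Lemma 2.2** *There is an absolute constant $c_0$ with the following property. Let $0<\theta\le1/2$, let $\Pi$ be a projector of rank $\nu\ge\theta^{-c_0}$, and let $0\preceq A\preceq\Pi$. Then some projector $Q\preceq\Pi$ satisfies $\|Q-A\|_{\max}\le\theta$. If $A=(r/\nu)\Pi$ with $r$ an integer, $Q$ can be chosen of rank $r$.*

*Proof* Divide $[0,1]$ into $\ell=\lceil8/\theta\rceil$ equal intervals, with left endpoints $z_j$. Let $E_j$ be the corresponding spectral subspaces of $A$ in the column space of $\Pi$. Number them so that $\dim E_1\ge\nu/\ell$. Call $E_j$ large if $\dim E_j\ge\sqrt\nu$.

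The other subspaces are spanned by $k\le\ell\sqrt\nu$ orthonormal eigenvectors $\phi_a$, with eigenvalues $\lambda_a$. If $c_0$ is large enough, $E_1$ is large and contains $k$ orthonormal vectors $\psi_a$. Put $k_1=k$ and $k_j=0$ for $j>1$. Let $Q_0$ project onto the span of

- the vectors $\sqrt{\lambda_a}\,\phi_a+\sqrt{1-\lambda_a}\,\psi_a$, and
- a subspace of each large $E_j$ that is orthogonal to all $\psi_a$ and has dimension $\lfloor z_j(\dim E_j-k_j)\rfloor$.

Let $U$ act by independent Haar rotations on the large subspaces and as the identity on their orthogonal complement. Put $Q=UQ_0U^T$.

The mean $\mathbb EQ$ is block diagonal and agrees with $A$ on the small subspaces. On a large $E_j$ it is a scalar that differs from $z_j$ by at most $(k_j+1)/\dim E_j\le2\ell^2/\sqrt\nu$. Thus $\|\mathbb EQ-A\|\le\theta/2$ for large $c_0$. In the special case, take instead any $Q_0\preceq\Pi$ of rank $r$, so that $\mathbb EQ=A$.

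If $\Pi_{ii}\le\theta^2$, the $i$-th row of $Q-A$ has norm at most $\theta$. There are at most $\nu/\theta^2$ other indices. Each $Q_{ij}$ is 2-Lipschitz in $U$. By (5), the probability that $\|Q-A\|_{\max}>\theta$ is at most

$$2\nu^2\theta^{-4}\exp\big(-(\sqrt\nu-2)\theta^2/384\big).$$

This is less than 1 for large $c_0$. □

## 3 Merit function and estimation of the multipliers

### 3.1 Parameters

The parameters are chosen in the following order. None depends on $K$. First,

$$\beta=\frac{\varepsilon}{100M^2},\quad p=1+\lceil2^{d+4}LM\beta^{-9}\rceil,\quad m=\lceil p/\beta^2\rceil,\quad \sigma=L(4m)^d,\quad b=6M\sigma .$$

For a positive integer $n$, put

$$R=4m(2n+1),\qquad V=L(2R)^d,\qquad \delta=\beta^3/V,\qquad T=b/\sqrt n .$$

Take the least $n$ such that

$$T\le\beta^9/32,\qquad e^{-n\beta^2/b^2}\le\delta/2. \tag{6}$$

This $n$ is moderate, because $\delta$ decreases only polynomially with $n$. Finally, put

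$$q=\lceil2\delta^{-c_0-1}\rceil,\qquad n'=\lceil16q^2\log(q/\beta^3)\rceil,\qquad R'=(2n'+1)R,$$

$$k_*=\lceil64M(8bq+2)/\beta^2\rceil,\qquad \Sigma=qL(R'+3k_*R)^d,$$

$$\alpha=\frac{\beta^9}{100M^2\sigma},\qquad \zeta=\frac{\alpha}{4b\Sigma},\qquad K_0=\max\{\alpha^{-2},\ 9\Sigma\beta^{-3},\ 3ML\beta^{-c_0-1}\}.$$

All these numbers and their reciprocals are moderate. In Sections 3, 5 and 6 we assume $K\ge K_0$.

### 3.2 Merit function

Choose a maximal set of vertices at mutual distances greater than $2m$, and assign each vertex to a nearest one. This partitions the graph into *cells* of diameter at most $4m$. Each cell contains a ball of radius $m$, hence at least $m$ vertices. Let $\pi_c$ delete the entries whose indices lie in different cells.

Let $\mathcal E$ be the space of symmetric matrices of bandwidth $4m$, and let $\pi$ be the orthogonal projection onto it. On $\mathcal E$ we have $\|\cdot\|\le\sigma\|\cdot\|_{\max}$. So every element of

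$$\mathcal K=\{\Lambda\in\mathcal E\mid\|\Lambda\|_{\max}\le6M\}$$

has norm at most $b$.

We use Holas's extension [15] of McWeeny's purification polynomial [16],

$$\rho_n(z)=\sum_{j=n+1}^{2n+1}\binom{2n+1}jz^j(1-z)^{2n+1-j}.$$

On $[0,1]$ it satisfies $0\le\rho_n'\le2n+1$ and $\rho_n(1-z)=1-\rho_n(z)$. Hoeffding's inequality gives $\rho_n(\frac12-u)\le e^{-4nu^2}$ for $0\le u\le\frac12$.

Define $g(\lambda)=\rho_n(\frac12-\frac\lambda{2b})$. Then $-n\le g'\le0$ on $[-b,b]$, and

$$0\le g(\lambda)=1-g(-\lambda)\le e^{-n\lambda^2/b^2}\quad(0\le\lambda\le b),\qquad \int_0^bg\le T. \tag{7}$$

Put

$$\omega(\lambda)=-\int_\lambda^bg,\qquad s(z)=\max_{|\lambda|\le b}\,\{\omega(\lambda)-\lambda z\}.$$

The function $\omega$ is concave on $[-b,b]$, and $s$ is convex and $b$-Lipschitz on $\mathbb R$. By (7), $\omega(\lambda)\le\min\{\lambda,0\}$ and $\omega(0)\ge-T$. Hence $-T\le s\le0$ on $[0,1]$, and the total variation of $s$ there is at most $2T$.

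Infeasibility of $x\in\mathcal E$ is measured by a maximum, smoothed in the manner of Nesterov [17]:

$$h(x)=\max_{\Lambda\in\mathcal K}\Big\{\operatorname{Tr}\omega(\Lambda)-\langle\Lambda,x\rangle-\frac\alpha2\|\Lambda\|_F^2\Big\}. \tag{8}$$

Denote the maximizer by $\Lambda^*=\Lambda^*(x)$, and put $D^*=g(\Lambda^*)$.

Let $\varphi$ be the function with $\varphi(0)=0$ whose derivative at $u$ is $\alpha u$ truncated to $[-3M,3M]$. The merit function is

$$\Psi(x)=\hat f(x)+h(x)+\varphi(\operatorname{Tr}x-N),\qquad \hat f(x)=f(x)-\frac\beta2\|\pi_cx\|_F^2 .$$

The small concave term favors idempotency, as the exchange energy does in Lieb's variational principle [18]. We write

$$\hat F(x)=F(x)-\beta\pi_cx,\qquad \mu=-\varphi'(\operatorname{Tr}x-N).$$

Part 3 of the next lemma implies that an orthogonal change of basis applied to $D^*$ does not increase $h$. This will allow us to discard the fill-in created by tangent steps.

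**Lemma 3.1** *Let $x\in\mathcal E$, and let $W,Z$ be symmetric.*

1. *$\nabla h=-\Lambda^*$ is $(1/\alpha)$-Lipschitz, and $|h(x+\pi W)-h(x)|\le b\|W\|_*$.*
2. *$\Lambda^*$ is the entrywise truncation of $(\pi D^*-x)/\alpha$ to $[-6M,6M]$.*
3. *$h(x+\pi(Z-D^*))\le h(x)+\operatorname{Tr}s(Z)-\operatorname{Tr}s(D^*)$.*
4. *$h(x)\ge-TK$, and $h(\pi Y)\le0$ for all $Y\in\mathcal G$.*

*Proof* The objective in (8) is $\alpha$-strongly concave, and $\|\Lambda^*\|\le b$. This gives part 1. By the first-order conditions, $\Lambda^*$ also maximizes

$$\langle\Lambda,\pi D^*-x\rangle-\tfrac\alpha2\|\Lambda\|_F^2 \tag{9}$$

over $\mathcal K$. This gives part 2.

Let $\Lambda\in\mathcal K$ have orthonormal eigenvectors $v_a$. By the definition of $s$ and Jensen's inequality,

$$\operatorname{Tr}\omega(\Lambda)-\langle\Lambda,Z\rangle\le\sum_as(v_a^TZv_a)\le\operatorname{Tr}s(Z), \tag{10}$$

with equality if $Z=g(\Lambda)$. So $h(x+\pi(Z-D^*))$ is at most $\operatorname{Tr}s(Z)$ plus the maximum of (9). By the equality case, that maximum is $h(x)-\operatorname{Tr}s(D^*)$. This proves part 3. For part 4, take $\Lambda=0$ in (8) and $Z=Y$ in (10). □

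In particular,

$$\nabla\Psi(x)=\hat F(x)-\mu I-\Lambda^*,\qquad \|\hat F(x)-\mu I\|_{\max}\le5M\quad(x\in\mathcal E\cap\mathcal B). \tag{11}$$

### 3.3 Local estimates of the multipliers

Although $\Lambda^*$ depends on all of $x$, it can be estimated locally. The argument converts a convergence rate into spatial decay, an idea that goes back to [19].

**Lemma 3.2** *There is a map $x\mapsto\Lambda(x)\in\mathcal K$ such that, with $D=g(\Lambda)$,*

$$\|\Lambda-\Lambda^*\|\le\zeta,\qquad\|D-D^*\|\le\zeta .$$

*Each entry of $\Lambda$ and $D$ depends only on entries of $x$ within a moderate distance, and is computed with a moderate number of operations.*

*Proof* Let $\gamma=1/(n+\alpha)$, let $P_{\mathcal K}$ be entrywise truncation, and define

$$\mathcal T(\Lambda)=P_{\mathcal K}\big(\Lambda+\gamma(\pi g(\Lambda)-x-\alpha\Lambda)\big).$$

On $\mathcal K$, the derivative of the matrix function $g$ is self-adjoint. Its eigenvalues are divided differences of $g$, so they lie in $[-n,0]$. Thus $\mathcal T$ contracts Frobenius distances on $\mathcal K$ by the factor $1-\gamma\alpha$. Its fixed point is $\Lambda^*$.

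Row $i$ of $\mathcal T^j(\Lambda)$ depends only on the entries of $\Lambda$ and $x$ with both indices in $B(i,jR)$. Let $\Lambda^\circ$ be $\Lambda^*$ with all other entries deleted. Then $\mathcal T^j(\Lambda^\circ)$ and $\Lambda^*$ have the same $i$-th row, and $\|\Lambda^\circ\|_F\le6ML(jR)^d$. Therefore

$$\|\mathcal T^j(0)-\Lambda^*\|_{\max}\le\eta_j:=6ML(jR)^d(1-\gamma\alpha)^j .$$

Choose a moderate $j$ with $nV^2\eta_j\le\zeta$, and set $\Lambda=\mathcal T^j(0)$. Then $\|\Lambda-\Lambda^*\|\le\sigma\eta_j\le\zeta$.

Row $i$ of $g(\Lambda)$ depends only on the block indexed by $B(i,R)$, and $g$ is $n$-Lipschitz in the Frobenius norm. So $\|D-D^*\|_{\max}\le nV\eta_j$, and hence $\|D-D^*\|\le\zeta$. By A1, each entry is computed inside a ball of moderate size. □

From now on $\Gamma=D-D^2$. We have $0\preceq D\preceq I$ and $0\preceq\Gamma\preceq I/4$. The bandwidths of $D$ and $\Gamma$ are $R$ and $2R$, so both have at most $V$ nonzero entries per row.

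## 4 Restoration method for the sparse problem

In the algorithm, $\mu,\Lambda,D,\Gamma$ always correspond to the current $x$. The number $\tilde\mu$ is a multiple of $\alpha$ nearest to $\mu$.

**Algorithm 4.1**

**Step 0. Initialization.** Let $Y_0\in\mathcal G$. If $K<K_0$, start from $Z=Y_0$ and repeat $Z\leftarrow U(A)ZU(A)^T$, with $A=[F(Z),Z]$, until $\|[F(Z),Z]\|_F\le\varepsilon$. Then return $X=Z$. If $K\ge K_0$, set $x=\pi Y_0$.

**Step 1. Optimality step.** Let $\Theta=\hat F(x)-\tilde\mu I-\Lambda$. If some $|\Theta_{ij}|>3\alpha$, replace the common value of $x_{ij}$ and $x_{ji}$ by $x_{ij}-\alpha^2\operatorname{sign}\Theta_{ij}$, and repeat Step 1.

**Step 2. Pairing step.** If some cell contains $p$ indices with $\Gamma_{ii}>\beta^2$, choose $i\ne j$ among them so that

$$W=\pm\Gamma(e_ie_j^T+e_je_i^T)\Gamma$$

has the least value of $\|\pi_0W\|_F$. Choose the sign so that $\langle\hat F(x)-\mu I,W\rangle\le0$, set $x\leftarrow x+\pi W$, and go to Step 1.

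**Step 3. Counting test.** Let $\mathcal H=\{i\mid\Gamma_{ii}>\delta\}$. If $|\mathcal H|\ge q$, return $X=D$.

**Step 4. Restoration step.** Among the matrices

$$P=\rho_{n'}\big(\tfrac12I+\tfrac12(D-\tau I)\big),\qquad \tau=\frac14+\frac{2j-1}{4q},\quad j=1,\dots,q,$$

choose one that minimizes $\sum_{i\in\mathcal H}(P-P^2)_{ii}$. Let $S$ be the diagonal projector onto the indices outside $\mathcal H$. Set

$$\Delta=(P-D)-S(P-D)S,\qquad Z_0=D+\Delta .$$

**Step 5. Tangent steps.** Write $x_k=x+\pi(Z_k-D)$ and

$$J_k=\{i\mid\operatorname{dist}(i,\mathcal H)\le R'+(3k+2)R\}.$$

For $k=0,\dots,k_*-1$, let $A_k$ agree with $[\hat F(x_k),Z_k]$ on $J_k\times J_k$ and vanish elsewhere. If $\|A_k\|_F\le\beta$, return $X=Z_k$. Otherwise set $Z_{k+1}=U(A_k)Z_kU(A_k)^T$.

**Step 6. Acceptance.** Set $x\leftarrow x_{k_*}$ and go to Step 1.

*Remarks* If $\mathcal H$ is empty, so is $J_0$, and Step 5 returns $D$. Only the rows of $P$ indexed by $\mathcal H$ are ever computed. An *operation* is an exact arithmetic operation, a comparison or a memory access. The entries of $Y_0$ are assumed to be available at unit cost.

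**Theorem 4.1** *Assume A1–A3, and let $0<\varepsilon\le1/2$ and $Y_0\in\mathcal G$. There is a constant $c$, depending only on $d$, such that the following statements hold with $C=(L/\varepsilon)^c$.*

1. *Algorithm 4.1 stops after at most $CK$ operations. It computes no eigenvalues, and every matrix it stores has at most $C$ nonzero entries per row.*
2. *The output satisfies $\|[\nabla f(X),X]\|\le\varepsilon$, and there is $Y\in\mathcal G$ with*
$$\|[\nabla f(Y),Y]\|\le\varepsilon,\qquad\|X-Y\|_{\max}\le\varepsilon,\qquad\|X-Y\|_F\le\varepsilon\sqrt K .$$
3. *This $Y$ satisfies $f(Y)\le f(Y_0)+\varepsilon K$. If $K\ge C$, it also satisfies the approximate Aufbau condition*
$$\langle\nabla f(Y),Y-\bar Y\rangle\le\varepsilon K\qquad\text{for all }\bar Y\in\mathcal G. \tag{12}$$

The proof occupies Sections 5–7. If $f$ is convex, (12) implies that $f(Y)$ is within $\varepsilon K$ of the global minimum.

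Any single problem with $1\le N<K$ and a Lipschitz gradient on $\mathcal B$ satisfies A1–A3 with the complete graph and a large $L$. By part 2, every limit point of the outputs as $\varepsilon\to0$ is then a KKT point, which is the stationarity conclusion of [1, Theorem 4.1]. Locality is needed only to make the cost linear.

## 5 Decrease of the merit function

We show that every update keeps $x$ in $\mathcal E\cap\mathcal B$ and decreases $\Psi$ by at least $\alpha^3$. The initial point lies in this set, and each lemma assumes inductively that the current $x$ does.

### 5.1 Optimality and pairing steps

**Lemma 5.1** *An update at Step 1 keeps $x$ in $\mathcal B$ and decreases $\Psi$ by at least $\alpha^3$.*

*Proof* We have $\|\Theta-\nabla\Psi\|_{\max}\le\alpha/2+\zeta\le\alpha$. So the selected entry of $\nabla\Psi$ has the sign of $\Theta_{ij}$ and modulus at least $2\alpha$.

If $x_{ij}\ge2$, Lemma 3.1(2) gives $\Lambda^*_{ij}=-6M$. By (11), the update then decreases $x_{ij}$. The case $x_{ij}\le-2$ is symmetric, so $x$ stays in $\mathcal B$.

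The gradient of $\Psi$ is $(2/\alpha)$-Lipschitz there. Hence the decrease is at least $2\alpha\cdot\alpha^2-\alpha^4/\alpha=\alpha^3$. □

**Lemma 5.2** *Whenever Step 2 is reached,*

$$\|x-\pi D\|_{\max}\le7M\alpha,\qquad\|\hat F(x)-\mu I-\Lambda\|\le4\alpha\sigma, \tag{13}$$

$$\|F(D)-\mu I-\Lambda\|\le4\beta,\qquad|\operatorname{Tr}D-N|\le\beta^3K. \tag{14}$$

*Moreover, if $Z$ is symmetric, $\|Z\|\le3/2$ and $z=x+\pi(Z-D)$, then*

$$z\in\mathcal B,\qquad\|\pi_cz\|\le2,\qquad\|\hat F(z)-F(Z)\|\le3\beta,\qquad\|\hat F(z)\|\le2M. \tag{15}$$

*Proof* Since $\|\nabla\Psi\|_{\max}\le4\alpha$, (11) gives $\|\Lambda^*\|_{\max}<6M$. By Lemma 3.1(2), $x=\pi D^*-\alpha\Lambda^*$. This gives the first bound in (13). The second follows from $\|\Theta\|_{\max}\le3\alpha$.

Next, $\|z-\pi Z\|_{\max}\le7M\alpha$. Thus $z\in\mathcal B$ and $\|\pi_cz\|\le3/2+7M\alpha\sigma\le2$. Since $F(\pi Z)=F(Z)$, (3) gives

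$$\|\hat F(z)-F(Z)\|\le7M^2\alpha+2\beta\le3\beta .$$

This proves (15). Taking $Z=D$ proves the first bound in (14).

Suppose that $\mu=3M$, which requires $\operatorname{Tr}x<N$. The bound just proved gives $\Lambda\succeq\beta I$. By (6) and (7), $D\succeq(1-\delta)I$. Then A3 gives $\operatorname{Tr}x\ge(1-\delta-7M\alpha)K>N$, a contradiction. The value $\mu=-3M$ is excluded in the same way.

Hence $|\operatorname{Tr}x-N|<3M/\alpha\le3M\alpha K$. With (13), this gives $|\operatorname{Tr}D-N|\le10M\alpha K\le\beta^3K$. □

**Lemma 5.3** *An update at Step 2 keeps $x$ in $\mathcal B$ and decreases $\Psi$ by at least $\beta^9/2$. Whenever Step 3 is reached, $\operatorname{Tr}\Gamma\le2\beta^2K$.*

*Proof* We have $\pm W\preceq\Gamma^2\preceq\Gamma$, so $0\preceq D+W\preceq I$. By (15), the new point lies in $\mathcal B$.

Let $\mathcal I$ be the set of $p$ indices, and put $w_k=\sum_{i\in\mathcal I}\Gamma_{ki}^2$. Then $w_k\le1$ and $\sum_kw_k\le p$. Therefore

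$$\sum_{i,j\in\mathcal I}\|\pi_0(\Gamma e_ie_j^T\Gamma)\|_F^2=\sum_{\operatorname{dist}(k,l)\le2}w_kw_l\le2^dLp .$$

So the selected pair satisfies $\frac M2\|\pi_0W\|_F^2\le2^{d+1}LM/(p-1)\le\beta^9/8$.

On the other hand, $|W_{ij}|=\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2\ge\beta^4$, so $\frac\beta2\|\pi_cW\|_F^2\ge\beta^9$. By (4), the choice of sign, and $|\operatorname{Tr}W|\le1$, the sum of $\hat f$ and the trace penalty changes by at most $-\frac78\beta^9+\alpha$.

It remains to bound the change of $h$. Define $W^*$ like $W$, with $D^*$ in place of $D$. Then $\|W-W^*\|_*\le3\zeta$. The matrices $D^*$ and $D^*+W^*$ have spectra in $[0,1]$, and their difference has rank at most two. So their eigenvalue counting functions differ by at most two, and

$$|\operatorname{Tr}s(D^*+W^*)-\operatorname{Tr}s(D^*)|\le4T.$$

By Lemma 3.1, $h$ increases by at most $4T+3b\zeta\le\beta^9/8+\alpha$. The first assertion follows.

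If Step 3 is reached, at most $pK/m\le\beta^2K$ indices have $\Gamma_{ii}>\beta^2$. This gives the bound on $\operatorname{Tr}\Gamma$. □

### 5.2 Restoration without diagonalization

When the counting test fails, it supplies the gap that purification needs.

**Lemma 5.4** *The matrix $Z_0$ of Step 4 is within $25\beta^3$ of a projector in the spectral norm. Moreover, $\|\Delta\|_*\le4q$ and $\|\Delta\|_F^2\le8q$.*

*Proof* The matrix $S\Gamma S$ is positive semidefinite with diagonal entries at most $\delta$. So all its entries have modulus at most $\delta$, and $\|S\Gamma S\|\le V\delta=\beta^3$. By interlacing, $\Gamma$ has fewer than $q$ eigenvalues above $\beta^3$. Hence $D$ has fewer than $q$ eigenvalues in $[1/4,3/4]$. One of the $q$ values of $\tau$ is therefore at distance at least $1/(4q)$ from the spectrum of $D$.

Write $\psi(z)=\rho_{n'}(\frac12+\frac{z-\tau}2)$ for $z\in[0,1]$. By the choice of $n'$, $\psi(z)$ is within $\beta^3/q$ of 0 if $z\le\tau-1/(4q)$, and within $\beta^3/q$ of 1 if $z\ge\tau+1/(4q)$. So the selected $P$ satisfies

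$$\sum_{i\in\mathcal H}(P-P^2)_{ii}\le\beta^3. \tag{16}$$

For each admissible $\tau$ and all $z\in[0,1]$ we have

$$|\psi(z)-z|\le6z(1-z)+\beta^3,\qquad\psi(z)(1-\psi(z))\le7z(1-z)+\beta^3 .$$

The first inequality is trivial on $[1/4,3/4]$ and follows from the preceding estimate elsewhere. It implies the second. Consequently,

$$\|S(P-D)S\|\le7\beta^3,\qquad\|S(P-P^2)S\|\le8\beta^3 .$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. By (16), $\|P-P^2\|\le9\beta^3$. So $P$ is within $18\beta^3$ of a projector, and $Z_0=P-S(P-D)S$ is within $25\beta^3$ of it.

Finally, $\Delta$ has rank at most $2q$ and norm at most 2. □

All $Z_k$ are orthogonally similar to $Z_0$. So each is within $25\beta^3$ of a projector, and (15) applies to $x_k$.

**Lemma 5.5** *If Step 5 returns $X$, then $\|[F(X),X]\|\le11\beta$ and $\|X-D\|_F\le\beta\sqrt K$. Otherwise, Step 6 keeps $x$ in $\mathcal B$ and decreases $\Psi$ by at least 1.*

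*Proof* We claim that every nonzero entry of $Z_k-D$ has both indices within distance $R'+3kR$ of $\mathcal H$. This holds for $k=0$, since $P$ has bandwidth $R'$. For the induction step, $U=U(A_k)$ is the identity outside $J_k\times J_k$, the bandwidth of $D$ is $R$, and

$$Z_{k+1}-D=U(Z_k-D)U^T+(UDU^T-D).$$

This proves the claim. At most $\Sigma$ indices are involved, so $\|Z_k-D\|_F\le3\sqrt\Sigma\le\beta\sqrt K$.

Put $\Omega=[\hat F(x),D]$ and $\Omega_k=[\hat F(x_k),Z_k]$. Since $D$ commutes with $\Lambda$, (13) gives $\|\Omega\|\le4\alpha\sigma$. By the claim and A2,

$$\Omega_k-\Omega=[\hat F(x_k)-\hat F(x),D]+[\hat F(x_k),Z_k-D]$$

vanishes outside $J_k\times J_k$. Hence $\|\Omega_k-A_k\|\le2\|\Omega\|\le\beta$. If $Z_k$ is returned, then $\|\Omega_k\|\le2\beta$, and (15) gives $\|[F(Z_k),Z_k]\|\le11\beta$.

Suppose now that Step 6 is reached. By (4), (15) and Lemma 5.4,

$$\hat f(x_0)-\hat f(x)\le2M\|\Delta\|_*+\tfrac M2\|\Delta\|_F^2\le12Mq .$$

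The trace penalty increases by at most $3M\|\Delta\|_*\le12Mq$, and the rotations do not change it. By Lemma 2.1, the rotations decrease $\hat f$ by at least $k_*\beta^2/(64M)\ge8bq+2$.

Let $U$ now be the product of the rotations, and put $Z^*=U(D^*+\Delta)U^T$. The function $\operatorname{Tr}s$ is orthogonally invariant and $b$-Lipschitz in the nuclear norm. So Lemma 3.1(3) gives

$$h(x+\pi(Z^*-D^*))\le h(x)+4bq .$$

Furthermore,

$$(Z_{k_*}-D)-(Z^*-D^*)=U(D-D^*)U^T-(D-D^*)$$

has nuclear norm at most $2\|U-I\|_*\zeta\le4\Sigma\zeta$. By Lemma 3.1(1), $h(x_{k_*})\le h(x)+4bq+1$.

Since $24M\le4b$, the total change of $\Psi$ is at most $-1$. □

## 6 Construction of the feasible point

This section proves parts 2 and 3 of Theorem 4.1 for $K\ge K_0$. The symbols $x,\mu,\Lambda,D$ denote the values at termination. We first find a projector whose rank is nearly correct.

**Lemma 6.1** *The output satisfies $\|[F(X),X]\|\le11\beta$ and $\|X-D\|_F\le\beta\sqrt K$. There is a projector $Y'$ such that*

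$$\|Y'-X\|_{\max}\le\beta,\quad\|Y'-D\|_F\le2\beta\sqrt K,\quad\|[F(X),Y']\|\le12\beta,\quad|\operatorname{Tr}Y'-N|\le27\beta^3K .$$

*Proof* If the algorithm stops at Step 5, take a projector $Y'$ with $\|Y'-X\|\le25\beta^3$. The claims follow from Lemma 5.5, from (14), and from $|\operatorname{Tr}(X-D)|\le4q\le\beta^3K$.

Suppose that it stops at Step 3. Then $X=D$, and $\|[F(X),X]\|\le4\beta$ by (14). Let $\Pi_-$ and $\Pi$ be the spectral projectors of $\Lambda$ for $(-\infty,-\beta)$ and $[-\beta,\beta]$. By (6) and (7),

$$\|D-\Pi_--\Pi D\|\le\delta/2,\qquad\Gamma\preceq\Pi+(\delta/2)I .$$

Thus $\Pi_{ii}\ge\delta/2$ for $i\in\mathcal H$, and $\operatorname{rank}\Pi\ge q\delta/2\ge\delta^{-c_0}$.

Apply Lemma 2.2 with $A=\Pi D$ and $\theta=\delta$, and set $Y'=\Pi_-+Q$. Then $\|Y'-D\|_{\max}\le2\delta$. With (14), this also gives the trace bound.

Next, $[\Lambda,Y']=[\Pi\Lambda,Q]$ has norm at most $\beta$. So $\|[F(X),Y']\|\le5\beta$ by (14). Finally, by Lemma 5.3 and the sparsity of $D$,

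$$\|Y'-D\|_F^2=\operatorname{Tr}\Gamma+\langle Y'-D,I-2D\rangle\le2\beta^2K+2\delta VK\le4\beta^2K .$$

This completes the proof. □

The rank is corrected by spreading the missing or excess electrons over many levels of nearly equal energy.

**Lemma 6.2** *There is $Y\in\mathcal G$ such that*

$$\|Y-X\|_{\max}\le3\beta,\qquad\|Y-D\|_F\le3\beta\sqrt K,\qquad\|[F(Y),Y]\|\le(13+3M)\beta .$$

*Proof* Let $r=|\operatorname{Tr}Y'-N|$. Write $F(X)=F_d+F_o$, where $F_d$ is the block-diagonal part with respect to $Y'$ and $I-Y'$. Then $\|F_d\|\le M$ and $\|F_o\|=\|[F(X),Y']\|\le12\beta$.

Let $E$ be the null space of $Y'$ if $\operatorname{Tr}Y'\le N$, and its column space otherwise. By A3, $\dim E\ge K/L$. Divide $[-M,M]$ into at most $3M/\beta$ intervals of length at most $\beta$. For one of them, the spectral projector $\Pi$ of $F_d$ in $E$ has rank

$$\nu\ge\beta K/(3ML)\ge\beta^{-c_0}.$$

Also $r/\nu\le81ML\beta^2\le\beta$. Lemma 2.2 gives a projector $Q\preceq\Pi$ of rank $r$ with $\|Q\|_{\max}\le2\beta$. It satisfies $\|Q\|_F=\sqrt r\le\beta\sqrt K$ and $\|[F_d,Q]\|\le\beta$.

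Take $Y=Y'+Q$ in the first case and $Y=Y'-Q$ in the second. Then $Y\in\mathcal G$, the first two bounds hold, and $\|[F(X),Y]\|\le13\beta$. By (3), $\|F(Y)-F(X)\|\le3M\beta$, which gives the third bound. □

*Proof of Theorem 4.1, parts 2 and 3, for $K\ge K_0$* Part 2 follows from Lemmas 6.1 and 6.2 and the choice of $\beta$.

By Section 5 and Lemma 3.1(4), $\Psi(x)\le\Psi(\pi Y_0)\le f(Y_0)$. Since $\|\pi_cx\|\le2$, $h\ge-TK$ and $\varphi\ge0$, we get $f(x)\le f(Y_0)+3\beta K$. By (13) and Lemma 6.2, $\|\pi Y-x\|_F\le4\beta\sqrt K$. Since $\|F\|_F\le M\sqrt K$ on $\mathcal B$,

$$f(Y)=f(\pi Y)\le f(Y_0)+(3+4M)\beta K\le f(Y_0)+\varepsilon K .$$

Now let $\bar Y\in\mathcal G$. As $\operatorname{Tr}Y=\operatorname{Tr}\bar Y$,

$$\langle F(Y),Y-\bar Y\rangle=\langle F(Y)-\mu I-\Lambda,Y-\bar Y\rangle+\langle\Lambda,Y-D\rangle+\langle\Lambda,D-\bar Y\rangle .$$

By (3), (14) and $\|Y-\bar Y\|_F\le\sqrt K$, the first term is at most $(3M+4)\beta K$. By (14), $\|\Lambda\|\le5M$, so the second is at most $15M\beta K$. If $\lambda_a$ are the eigenvalues of $\Lambda$, the third is at most

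$$\sum_a\big(\lambda_ag(\lambda_a)-\min\{\lambda_a,0\}\big)=\sum_a|\lambda_a|\,g(|\lambda_a|)\le TK,$$

by (7) and the monotonicity of $g$. The sum is at most $\varepsilon K$, which proves (12). □

## 7 Implementation and cost

### 7.1 Operation count

*End of the proof of Theorem 4.1* Suppose first that $K<K_0$. The iterates of Step 0 are feasible. By Lemma 2.1 and (4), $f$ decreases along them, and there are at most $192M^2K\varepsilon^{-2}$ rotations. Each has moderate cost, because $K$ is moderate. The theorem holds with $Y=X$, provided $C\ge K_0$.

Now let $K\ge K_0$. By (4) and Lemma 3.1(4),

$$\Psi\ge f(Y_0)-(3M+9\sigma+1)K\quad\text{on }\mathcal E\cap\mathcal B .$$

By Section 5, $x$ is updated at most $(3M+9\sigma+1)\alpha^{-3}K$ times. It remains to give each iteration a moderate cost, which rules out scanning the whole matrix. We store:

- $x$, $\operatorname{Tr}x$, $\hat F(x)$, $\Lambda$, $D$ and $\Gamma$;
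- for each of the $O(M/\alpha)$ possible values of $\tilde\mu$, the list of positions that would trigger Step 1;
- the list of cells that trigger Step 2;
- the list $\mathcal H$ and its length.

The lists are doubly linked, with pointers from their possible members. By A1, A2 and Lemma 3.2, the cells and all these data are initialized at moderate cost per vertex.

The lists decide the tests of Steps 1–3. Step 2 works within a moderate distance of one cell. Steps 4–6 work within a moderate distance of fewer than $q$ vertices, and the Cayley transforms require linear systems of order at most $\Sigma$. Thus each update has moderate cost and changes a moderate number of entries of $x$.

By A2 and Lemma 3.2, only a moderate number of stored items depend on those entries. We recompute them at moderate cost. All the matrices involved have moderate bandwidth, which proves part 1. □

### 7.2 A lower bound

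The factor $\varepsilon^{-c}$ in Theorem 4.1 cannot be replaced by a power of $\log(1/\varepsilon)$, even for linear $f$.

**Proposition 7.1** *Let $K\equiv2\pmod4$, $N=K/2$ and $f(X)=-\langle A,X\rangle$, where $A$ is the adjacency matrix of the cycle. Let $\varepsilon$ be sufficiently small and $K\ge1/\varepsilon$. If $Y\in\mathcal G$ satisfies (12) and $\|X-Y\|_F\le\varepsilon\sqrt K$, then $X$ has at least $c_1K\varepsilon^{-1/2}$ nonzero entries, where $c_1>0$ is an absolute constant.*

*Proof* The minimizer is the projector $P$ onto the positive spectral subspace of $A$. For odd $\ell$ with $0<\ell<K$,

$$|P_{i,i+\ell}|=\frac1{K\sin(\pi\ell/K)}\ge\frac1{\pi\ell}.$$

By (12), $\operatorname{Tr}(|A|(Y-P)^2)=\langle A,P-Y\rangle\le\varepsilon K$. Only $O(\sqrt\varepsilon K)$ of the eigenvalues $2\cos(2\pi k/K)$ have modulus at most $\sqrt\varepsilon$. Hence $\|Y-P\|_F^2=O(\sqrt\varepsilon K)$, and so $\|X-P\|_F^2=O(\sqrt\varepsilon K)$.

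Suppose that $X$ has at most $aK$ nonzero entries, where $1\le a\le K/8$ is an integer. At least half of its rows have at most $2a$ of them. Each such row vanishes at $2a$ or more of the positions $i+\ell$ with odd $\ell<8a$. Therefore $\|X-P\|_F^2\ge K/(64\pi^2a)$. For $a=\lceil c_1\varepsilon^{-1/2}\rceil$ and small $c_1$, this is a contradiction. □

## 8 Final remarks

For finite-range energies satisfying A1–A3, the entries of an $\varepsilon$-KKT point of (1) can be computed in time linear in $K$, without eigenvalue calculations and without a gap.

The result extends to rapidly decaying interactions. Suppose that $\tilde f$ satisfies the assumptions and $\|\nabla f-\nabla\tilde f\|\le\varepsilon$ on $\mathcal G$. Then an $\varepsilon$-KKT point for $\tilde f$ is a $2\varepsilon$-KKT point for $f$. If the Hartree-Fock integrals decay exponentially with the diameter of their index set, truncation at diameter $O(\log(1/\varepsilon))$ gives such an $\tilde f$, and the cost remains $K\varepsilon^{-O(1)}$. The unscreened Coulomb interaction is not covered.

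The output approximates $Y$ entrywise and in mean square per row. We do not claim that it does so in the spectral norm, and we do not address the local quadratic rate of [1, Theorem 4.2]. The exponent $c$ and the threshold $K_0$ are far too large for practical use. Reducing them, and deciding whether $Y$ itself can be taken sparse, are natural next questions.

## References

1. Francisco, J.B., Martínez, J.M., Martínez, L., Pisnitchenko, F.: Inexact restoration method for minimization problems arising in electronic structure calculations. Comput. Optim. Appl. **50**, 555–590 (2011)
2. Levitt, A.: Convergence of gradient-based algorithms for the Hartree-Fock equations. ESAIM Math. Model. Numer. Anal. **46**, 1321–1336 (2012)
3. Cancès, E., Kemlin, G., Levitt, A.: Convergence analysis of direct minimization and self-consistent iterations. SIAM J. Matrix Anal. Appl. **42**, 243–274 (2021)
4. Xiong, X., Gao, B., Absil, P.-A.: A second-order method landing on the Stiefel manifold via Newton–Schulz iteration. arXiv:2605.02838 (2026)
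5. Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. **39**, 1–33 (2019)
6. Agarwal, N., Boumal, N., Bullins, B., Cartis, C.: Adaptive regularization with cubics on manifolds. Math. Program. **188**, 85–134 (2021)
7. Goedecker, S.: Linear scaling electronic structure methods. Rev. Mod. Phys. **71**, 1085–1123 (1999)
8. Benzi, M., Boito, P., Razouk, N.: Decay properties of spectral projectors with applications to electronic structure. SIAM Rev. **55**, 3–64 (2013)
9. Lai, R., Lu, J.: Localized density matrix minimization and linear scaling algorithms. arXiv:1506.01610 (2015)
10. Thomas, J., Chen, H., Ortner, C.: Rigorous body-order approximations of an electronic structure potential energy landscape. arXiv:2106.12572 (2021)
11. Yang, W.: Direct calculation of electron density in density-functional theory. Phys. Rev. Lett. **66**, 1438–1441 (1991)
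12. Cai, Y., Lindsey, M.: Toward optimal-scaling DFT: stochastic Hartree theory in the thermodynamic and complete basis set limits at arbitrary temperature. arXiv:2504.15816 (2025)
13. Wen, Z., Yin, W.: A feasible method for optimization with orthogonality constraints. Math. Program. **142**, 397–434 (2013)
14. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge (2019)
15. Holas, A.: Transforms for idempotency purification of density matrices in linear-scaling electronic-structure calculations. Chem. Phys. Lett. **340**, 552–558 (2001)
16. McWeeny, R.: Some recent advances in density matrix theory. Rev. Mod. Phys. **32**, 335–369 (1960)
17. Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
18. Lieb, E.H.: Variational principle for many-fermion systems. Phys. Rev. Lett. **46**, 457–459 (1981)
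19. Demko, S., Moss, W.F., Smith, P.W.: Decay rates for inverses of band matrices. Math. Comp. **43**, 491–499 (1984)
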